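\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\rev}{rev}
\DeclareMathOperator{\diag}{diag}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fb}{\overline{\mathbb{F}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fam}[1]{\langle\mathcal{S}_{#1}^P\rangle}

\title{Block-structures for block-symmetric and other structured\\ extended block Kronecker linearizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

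\begin{abstract}
Bueno, Martin, P\'erez, Song and Viviano proved that every block-symmetric generalized Fiedler pencil with repetition is permutationally block-congruent to a pencil in one of four explicit families. We remove the Fiedler hypothesis and turn this inclusion into a characterization. Let $P(\lambda)$ be a square matrix polynomial of degree $k$ over any field, with $P(0)\neq0$. A block-symmetric pencil becomes an extended block Kronecker linearization of $P(\lambda)$ with nonsingular wings, after permuting block-rows and block-columns, if and only if it is permutationally block-congruent to a pencil of one of the four families that satisfies the nonsingularity conditions of that family. The four families belong to a larger collection, indexed by scalar polynomials, which also contains the nonzero pencils of $\mathbb{DL}(P)$. If the entries of $P(\lambda)$ have no common factor and permutations are replaced by arbitrary invertible scalar transformations, the same characterization holds with the families of squarefree index. This index is unique up to a scalar when $P(t)$ is singular for at least $2k-1$ values of $t$. Analogous results, with signed permutations in place of permutations, hold for (skew-)symmetric, (skew-)Hermitian, alternating and palindromic pencils and polynomials. We deduce the theorem of Bueno et al., and show that its sufficient conditions for a strong linearization are also necessary, whether $P(\lambda)$ is regular or singular.
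\end{abstract}

\section{Introduction}

The eigenvalue problem for a matrix polynomial
\begin{equation}\label{eq:P}
P(\lambda)=\sum_{i=0}^kA_i\lambda^i,\qquad A_0,\dots,A_k\in\F^{n\times n},\quad A_k\neq0,\quad k\geq2,
\end{equation}
over a field $\F$ is usually solved by passing to a \emph{strong linearization}, a pencil with the same finite and infinite elementary divisors. When $P(\lambda)$ is symmetric, Hermitian, alternating or palindromic, its spectrum has symmetries, and one wants a linearization of the same kind \cite{good}. The Frobenius companion forms do not have this property. Most constructions of structured linearizations therefore start from \emph{block-symmetric} pencils.

Two sources of such pencils have been studied in depth. The first is the vector space $\mathbb{DL}(P)$ \cite{HMMT,MMMM}, whose pencils are indexed by a scalar ansatz polynomial and can be described as B\'ezoutians \cite{NNT}. The second is the family of block-symmetric \emph{generalized Fiedler pencils with repetition (GFPR)} \cite{BDF,BDFR}, which are defined as products of elementary matrices. Block Kronecker pencils \cite{DLPV} and their extended version \cite{BDPSZ,FS} are given instead by their block-entries, and every GFPR is a permuted extended block Kronecker pencil \cite{BDPSZ}. In general, however, the rows and the columns are permuted differently, so the symmetry is lost.

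Bueno, Martin, P\'erez, Song and Viviano \cite[Theorem 6.2]{BMPSV} overcame this for the block-symmetric GFPR. They showed that one permutation, applied on both sides, takes such a pencil into one of four explicit families $\langle\mathcal O_1^P\rangle$, $\langle\mathcal O_2^P\rangle$, $\langle\mathcal E_1^P\rangle$, $\langle\mathcal E_2^P\rangle$. Their proof is an induction on the elementary factors. It applies only to pencils given by a particular product formula, and it does not say whether other block-structures can occur.

Several related constructions are known. Fa{\ss}bender and Saltenberger \cite{FS} described, over $\mathbb R$, spaces of block-symmetric extended block Kronecker pencils whose body and wings occupy prescribed positions. Structured block Kronecker pencils were constructed in \cite{FPS} for symmetric and skew-symmetric polynomials, and in \cite{DPV} for all the classical structures in odd degree. The authors of \cite{FPS} expected that families of this kind would contain most structured Fiedler-like linearizations, up to permutations and sign changes. We know of no earlier result that determines all the structured pencils that can be brought to extended block Kronecker form.

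This paper solves that problem under mild conditions on $P(\lambda)$. Throughout, an \emph{extended block Kronecker linearization} is required to have nonsingular wings (Definition \ref{def:ebk}).
\begin{itemize}
\item[(i)] If $A_0\ne0$, the four families, with their nonsingularity conditions, give \emph{exactly} the block-symmetric pencils that are permuted extended block Kronecker linearizations (Theorem \ref{thm:perm}). No product formula is assumed. A version with signed permutations holds for the other classical structures (Theorem \ref{thm:signed}).
\item[(ii)] We attach a family $\fam v$ to each scalar polynomial $v$ of suitable grade. The four families correspond to the four squarefree monomials in two homogeneous variables, and $\mathbb{DL}(P)$ corresponds to the polynomials of grade $k-1$.
\item[(iii)] If the entries of $P(\lambda)$ have no common factor, the families with squarefree index are the complete list when arbitrary scalar combinations of block-rows and block-columns are allowed. A corresponding statement holds for the other structures (Theorem \ref{thm:general}). The index is unique up to a scalar if $P(t)$ is singular for at least $2k-1$ values of $t$ (Theorem \ref{thm:unique}).
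\end{itemize}
Combined with \cite{BDPSZ}, (i) yields \cite[Theorem 6.2]{BMPSV} for every $P(\lambda)$. We also prove that the sufficient conditions in that theorem are necessary (Theorem \ref{thm:gfpr}). We borrow from \cite{NNT} the idea of treating block matrices as bivariate polynomials, and from \cite{DPV} the uniform treatment of the classical structures.

Sections \ref{sec:not} and \ref{sec:ebk} contain the notation and the facts we need about extended block Kronecker pencils. Section \ref{sec:fam} introduces the families $\fam v$. The main results are stated in Section \ref{sec:main} and applied to GFPR in Section \ref{sec:gfpr}. Their proofs are given in the Appendix.

\section{Notation and background}\label{sec:not}

Every polynomial $f$ carries a \emph{grade} $\gr f\geq\deg f$, and grades add under multiplication. We write $\cP_d$ for the space of scalar polynomials of grade $d$, with $\cP_{-1}=\{0\}$. The value at $\infty$ of a polynomial of grade $d$ is its coefficient of $\lambda^d$. The symbol $\mu$ denotes the constant $1$ with grade $1$. Thus the elements of $\cP_d$ behave as binary forms in $\lambda$ and $\mu$. Their roots lie in $\Fb\cup\{\infty\}$, where $\Fb$ is the algebraic closure, and the words \emph{divides}, \emph{coprime}, \emph{squarefree} and \emph{monomial} are meant in this sense. A polynomial in $x,y$ has \emph{grades} $(i,j)$ if it has grade $i$ in $x$ and $j$ in $y$. The polynomial $P(\lambda)$ is as in \eqref{eq:P}, with grade $k$.

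All blocks are $n\times n$, and $I=I_n$. The block-transpose of $X=[X_{ij}]$ is $X^\cB=[X_{ji}]$. Empty matrices count as nonsingular.

\begin{definition}\label{def:structure}
A \emph{structure} is one of the following operations $X\mapsto X^\star$ on block matrix polynomials.
\begin{itemize}
\item[(B)] $X^\star=X^\cB$. In this case we put $\bar c=c$ for scalars and $f^\sigma=f$ for polynomials.
\item[(T)] $X^\star=\varepsilon(X^\sigma)^T$ with a fixed sign $\varepsilon$. Here $\sigma$ acts entrywise by one of the rules
\[
f^\sigma(\lambda)=\bar f(\lambda),\qquad f^\sigma(\lambda)=\bar f(-\lambda),\qquad f^\sigma(\lambda)=\lambda^{\gr f}\bar f(1/\lambda).
\]
The bar acts on coefficients, and is either the identity or, if $\F=\mathbb C$, complex conjugation.
\end{itemize}
A pencil $\cL$ is \emph{structured} if $\cL^\star=\cL$.
\end{definition}

Case (B) is block-symmetry, and there $P^\star=P$ for every $P$. The three rules in (T) give the (skew-)symmetric and (skew-)Hermitian pencils, the alternating pencils, and the (anti-)palindromic pencils. Readers interested only in block-symmetry may ignore $\sigma$ and the bars.

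Let $\cL$ be a $k\times k$ block pencil and let $S,T\in\F^{k\times k}$ be nonsingular. We say that $(S^T\otimes I)\cL(T\otimes I)$ is \emph{scalar equivalent} to $\cL$, and \emph{scalar congruent} to $\cL$ if $S=\bar T$. These relations are \emph{permutational} if $S,T$ are permutation matrices, and \emph{signed permutational} if they are signed permutation matrices. Permutational congruence is the permutational block-congruence of \cite{BMPSV}.

For vector polynomials $\xi,\eta\in\F[\lambda]^k$, put
\[
\cL[\xi,\eta]:=((\xi^\sigma)^T\otimes I)\,\cL(\lambda)\,(\eta\otimes I).
\]
Then $\cL[f\xi,g\eta]=f^\sigma g\,\cL[\xi,\eta]$ for scalar polynomials $f,g$. If $\cL$ is structured, then
\begin{equation}\label{eq:sym}
\cL[\xi,\eta]^\star=\cL[\eta,\xi].
\end{equation}
For a subspace $U\subseteq\F^k$, we write $\cL[U,\eta]=0$ if $\cL[\xi,\eta]=0$ for all $\xi\in U$, and similarly in the second argument. If the columns of $Y$ are a basis of $U$, the \emph{rows in $U$} and the \emph{columns in $U$} of $\cL$ are $(\bar Y^T\otimes I)\cL$ and $\cL(Y\otimes I)$.

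We write $\xi\equiv\eta\pmod U$ if all coefficients of $\xi-\eta$ lie in $U$. A vector polynomial $a$ of grade $d$ is \emph{basic modulo $U$} if its $d+1$ coefficients form a basis of $\F^k/U$. In that case $\varphi\mapsto\varphi(a)$ is an isomorphism from the linear functionals vanishing on $U$ onto $\cP_d$. Also, $a(t)\notin U$ for all $t\in\Fb\cup\{\infty\}$; here and below, scalars are extended to $\Fb$ when we evaluate.

\section{Extended block Kronecker pencils}\label{sec:ebk}

Let $\Lambda_s=[\lambda^s,\dots,\lambda,1]^T$. Let $K_s(\lambda)$ be the $s\times(s+1)$ block pencil with $-I$ in the positions $(i,i)$, $\lambda I$ in the positions $(i,i+1)$, and zeros elsewhere. Then
\begin{equation}\label{eq:K}
K_s(\lambda)(\Lambda_s(y)\otimes I)=(\lambda-y)\,\Lambda_{s-1}(y)\otimes I .
\end{equation}
Comparing coefficients shows that a pencil $X$ satisfies $X(\Lambda_s\otimes I)=0$ if and only if $X=BK_s$ for a constant matrix $B$; see \cite[Lemma 2]{FS}.

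\begin{definition}[\cite{BDPSZ,FS}]\label{def:ebk}
Let $p+q+1=k$. An \emph{extended block Kronecker pencil for $P$} is a pencil
\begin{equation}\label{eq:ebk}
\begin{bmatrix}M(\lambda)&K_q(\lambda)^TB_2\\ B_1K_p(\lambda)&0\end{bmatrix},\qquad
(\Lambda_q^T\otimes I)M(\Lambda_p\otimes I)=P,
\end{equation}
where $B_1,B_2$ are constant square matrices. It is an \emph{extended block Kronecker linearization of $P$} if its wings are nonsingular, that is, if $B_1$ and $B_2$ are nonsingular. It is a \emph{block Kronecker pencil} if both are identity matrices.
\end{definition}

An extended block Kronecker linearization is a strong linearization of $P$ \cite{BDPSZ,DLPV}. Moreover, the determinant of \eqref{eq:ebk} is
\begin{equation}\label{eq:det}
\pm\det B_1\,\det B_2\,\det P .
\end{equation}
To see this, factor out $B_1$ and $B_2$, and replace the last block-column and the last block-row through $M$ by the combinations given by $\Lambda_p$ and $\Lambda_q$. The result is block anti-triangular.

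We now describe these pencils without reference to coordinates.

\begin{definition}
A \emph{frame} of a $k\times k$ block pencil $\cL$ is a quadruple $(U_1,U_2,a,b)$ with the following properties. The subspaces $U_1,U_2\subseteq\F^k$ have dimensions $p,q$, where $p+q+1=k$. The vector polynomial $a$ has grade $p$ and is basic modulo $U_2$, while $b$ has grade $q$ and is basic modulo $U_1$. Finally,
\begin{equation}\label{eq:frame}
\cL[U_1,U_2]=0,\qquad \cL[U_1,a]=0,\qquad \cL[b,U_2]=0,\qquad \cL[b,a]=P .
\end{equation}
The frame is \emph{nonsingular} if the rows in $U_1$ and the columns in $U_2$ have full rank over $\F(\lambda)$. It is \emph{monomial} if $U_1,U_2$ are coordinate subspaces and the coefficients of $a$ and $b$ are coordinate vectors up to sign.
\end{definition}

\begin{lemma}\label{lem:frame}
A pencil $\cL$ is scalar equivalent to an extended block Kronecker pencil for $P$ if and only if it has a frame. Nonsingular frames correspond to linearizations, and monomial frames to signed permutational equivalences. In case {\rm(B)}, monomial frames without signs correspond to permutational equivalences. For a nonsingular frame and any $t\in\Fb\cup\{\infty\}$, the kernel of the rows in $U_1$ of $\cL(t)$ is
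\begin{equation}\label{eq:ker}
a(t)\otimes\Fb^{\,n}+U_2\otimes\Fb^{\,n}.
\end{equation}
\end{lemma}

\begin{proof}
Let the columns of $T$ be the coefficients of $a$ followed by a basis of $U_2$. Let the columns of $S$ be the coefficients of $b^\sigma$ followed by the conjugates of a basis of $U_1$. Every pair of nonsingular matrices $S,T$ arises in this way. The four conditions in \eqref{eq:frame} say that the four blocks of $(S^T\otimes I)\cL(T\otimes I)$ are as in \eqref{eq:ebk}. The remaining claims hold because $K_p(t)$ has full row rank and kernel $\Lambda_p(t)\otimes\Fb^{\,n}$ for every $t$, and likewise for $K_q(t)$.
\end{proof}

\section{The families associated with a scalar polynomial}\label{sec:fam}

\subsection{The block-structure}

A nonzero scalar polynomial $v$ of grade $d$ is \emph{admissible} if $v^\sigma$ is a scalar multiple of $v$ and $k=2s+d+1$ for an integer $s\geq0$. We then put $m=s+d$. For a nonzero $f$ of grade $\ell\leq m$, let $T_f$ be the Toeplitz matrix of full row rank defined by
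\[
T_f\Lambda_m=f\Lambda_{m-\ell}.
\]

\begin{definition}\label{def:fam}
Let $v$ be admissible and put $G_v:=K_s\,(T_v\otimes I)$. The family $\fam v$ consists of the structured pencils
\begin{equation}\label{eq:fam}
\cL=\begin{bmatrix}H(\lambda)&(BG_v)^\star\\ BG_v&0\end{bmatrix},
\end{equation}
where $B$ is a constant $s\times s$ block matrix and the $(m+1)\times(m+1)$ block pencil $H$ satisfies
\begin{equation}\label{eq:H}
H(\Lambda_m\otimes I)=(\bar T_v^T\otimes I)\,Q,\qquad ((\Lambda_s^\sigma)^T\otimes I)\,Q=P
\end{equation}
for some block-column $Q$ of grade $m+1$. The pencil \eqref{eq:fam} is \emph{nondegenerate} if $B$ and $B^\star$ are nonsingular and $P(t)$ is nonsingular at every root $t\in\Fb\cup\{\infty\}$ of $v$.
\end{definition}

In case (T) a family may be empty. In case (B) we can list its members. We encode $H$ by
\begin{equation}\label{eq:h}
h(\lambda;x,y):=(\Lambda_m^\sigma(x)^T\otimes I)\,H(\lambda)\,(\Lambda_m(y)\otimes I).
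\end{equation}

\begin{proposition}\label{prop:explicit}
Consider case {\rm(B)}. The block-symmetric solutions $H$ of \eqref{eq:H} are given by
\begin{equation}\label{eq:bez}
h(\lambda;x,y)=\frac{(\lambda-x)v(x)\Phi(x,y)-(\lambda-y)v(y)\Phi(y,x)}{y-x},
\end{equation}
where $\Phi$ is any $n\times n$ polynomial of grades $(s,m+1)$ with $\Phi(x,x)=P(x)$. If $H_0$ is one solution, then $\fam v$ is the set of pencils
\begin{equation}\label{eq:explicit}
\begin{bmatrix}H_0+CG_v+G_v^TC^\cB&G_v^TB^\cB\\ BG_v&0\end{bmatrix}
\end{equation}
with arbitrary constant block matrices $B$ and $C$.
\end{proposition}

\begin{proof}
Condition \eqref{eq:H} says that $h(y;x,y)=v(x)\Phi(x,y)$ with $\Phi$ as stated. Block-symmetry says that $h$ is symmetric in $x,y$, and so it gives $h(x;x,y)=v(y)\Phi(y,x)$. Linear interpolation in $\lambda$ yields \eqref{eq:bez}. Conversely, the numerator in \eqref{eq:bez} is antisymmetric and vanishes for $x=y$. Hence \eqref{eq:bez} is a symmetric polynomial of grades $(m,m)$, and it equals $v(x)\Phi(x,y)$ at $\lambda=y$.

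Two choices of $\Phi$ differ by $(y-x)E(x,y)$, where $E$ is arbitrary of grades $(s-1,m)$. The corresponding polynomials $h$ differ by
\[
(\lambda-y)v(y)E(y,x)+(\lambda-x)v(x)E(x,y).
\]
By \eqref{eq:K}, this encodes $CG_v+G_v^TC^\cB$, where $C$ is the block coefficient matrix of $E(y,x)$.
\end{proof}

\begin{example}[The four families]\label{ex:four}
Consider case (B) and $v=\lambda^i\mu^j$ with $i,j\in\{0,1\}$. Put
\[
M=\diag(\lambda A_{k-j}+A_{k-j-1},\ \dots,\ \lambda A_{i+1}+A_i),
\]
which has $s+1$ diagonal blocks, and
\[
H_0=\begin{bmatrix}-A_k&\lambda e_1^T\otimes A_k&0\\ \lambda e_1\otimes A_k&M&e_{s+1}\otimes A_0\\ 0&e_{s+1}^T\otimes A_0&-\lambda A_0\end{bmatrix},\qquad G_v=\begin{bmatrix}0&K_s&0\end{bmatrix}.
\]
Here the first block-row and block-column of $H_0$, and the first block-column of $G_v$, are deleted if $j=0$. The last ones are deleted if $i=0$. Multiplying by $\Lambda_m\otimes I$ verifies \eqref{eq:H}. Formula \eqref{eq:explicit} is then the definition of the families in \cite[Section 4]{BMPSV}:
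\[
\fam1=\langle\mathcal O_1^P\rangle,\qquad \fam{\lambda\mu}=\langle\mathcal O_2^P\rangle,\qquad \fam\lambda=\langle\mathcal E_1^P\rangle,\qquad \fam\mu=\langle\mathcal E_2^P\rangle .
\]
The first two occur for odd $k$ and the last two for even $k$. Nondegeneracy is exactly the condition under which \cite{BMPSV} shows that these pencils are strong linearizations.

Take $B=I_{sn}$ and $C=0$, and factor $A_k$ and $-A_0$ out of the first and last block-rows of $H_0$, when present. What remains is a permuted block Kronecker pencil for $P$. Hence, by \eqref{eq:det}, the determinant of \eqref{eq:explicit} is
\begin{equation}\label{eq:det4}
\pm\det B\,\det B^\cB\,(\det A_0)^i(\det A_k)^j\det P .
\end{equation}
\end{example}

\begin{example}
In case (B) with $d=k-1$, we have $s=0$, and \eqref{eq:H} reads $\cL(\Lambda_{k-1}\otimes I)=T_v^T\otimes P$. So $\fam v$ consists of the pencil of $\mathbb{DL}(P)$ with ansatz polynomial $v$, and \eqref{eq:bez} is its B\'ezoutian form \cite{NNT}.
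\end{example}

\subsection{Reduction to extended block Kronecker form}

Let $W\subseteq\F^k$ have dimension $s$, and let $z=Z\Lambda_m$ be basic modulo $W$. For a nonzero $f$ of grade $\ell\leq m$, put
\[
U_f:=W+Z\ker T_f,\qquad z_f:=ZT_f^+\Lambda_{m-\ell},
\]
where $T_f^+$ is a right inverse of $T_f$. If $f$ is a monomial up to sign, then $T_f=\pm[\,0\ \ I_{m-\ell+1}\ \ 0\,]$, and we take $T_f^+=T_f^T$. We have $\dim U_f=s+\ell$, the polynomial $z_f$ is basic modulo $U_f$, and
\begin{equation}\label{eq:zf}
z\equiv fz_f\pmod{U_f}.
\end{equation}
Also, $U_f\subseteq U_{f'}$ if $f$ divides $f'$.

Property \eqref{eq:zf} determines $U_f$. Suppose that $U\supseteq W$ has dimension $s+\ell$ and that $z\equiv fc\pmod U$, with $c$ of grade $m-\ell$. The coefficients of $c$ span $\F^k/U$, so they are a basis. In the bases given by $z$ and $c$, the map $\F^k/W\to\F^k/U$ has matrix $T_f$. Therefore $U=U_f$.

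\begin{definition}
Let $v$ be admissible. A \emph{$v$-triple} of a structured pencil $\cL$ is a triple $(W,U,z)$ in which $W\subseteq U$ have dimensions $s$ and $s+d$, the polynomial $z$ has grade $m$ and is basic modulo $W$, $z\equiv vc\pmod U$ for some $c$ of grade $s$, and
\begin{equation}\label{eq:triple}
\cL[W,U]=0,\qquad \cL[U,z]=0,\qquad \cL[z,z]=v^\sigma P .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:triple}
A structured pencil is scalar congruent to a pencil in $\fam v$ if and only if it has a $v$-triple $(W,U,z)$. The columns of the congruence matrix $T$ can be taken to be the coefficients of $z$ followed by any basis of $W$.
\end{lemma}

\begin{proof}
After this congruence, $W$ is spanned by the last $s$ coordinate vectors, $z=\left[\begin{smallmatrix}\Lambda_m\\0\end{smallmatrix}\right]$, and $U=U_v=\ker T_v\oplus W$. We call this the \emph{standard triple}. The condition $\cL[W,U]=0$ says that the last $s$ block-rows are $[\,X(T_v\otimes I)\ \ 0\,]$ for some pencil $X$. The condition $\cL[W,z]=0$ then says that $X=BK_s$. Next, $\cL[\ker T_v,z]=0$ is the first equation in \eqref{eq:H}. Given that equation, $\cL[z,z]=v^\sigma((\Lambda_s^\sigma)^T\otimes I)Q$, so the last condition in \eqref{eq:triple} is the second equation in \eqref{eq:H}.
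\end{proof}

Each factorization of $v$ gives an extended block Kronecker form. For $s=0$ in case (B), the nondegeneracy condition below is the eigenvalue exclusion condition of \cite{MMMM}.

\begin{theorem}\label{thm:factor}
Let $\cL\in\fam v$, with its standard triple, and let $v=\alpha\beta^\sigma$. Then $(U_\alpha,U_\beta,z_\beta,z_\alpha)$ is a frame of $\cL$, with $p=s+\gr\alpha$ and $q=s+\gr\beta$. This frame is nonsingular if and only if $\cL$ is nondegenerate. In particular, nondegenerate pencils are strong linearizations of $P$, and every regular pencil in $\fam v$ is nondegenerate.
\end{theorem}

\begin{proof}
Put $\gamma=\alpha^\sigma$, so that $v^\sigma=\gamma\beta$, and let $h$ be as in \eqref{eq:h}. From $\cL[U_v,z]=0$ and $\cL[z,U_v]=0$ we get
\[
h(y;x,y)=v^\sigma(x)\Phi(x,y),\qquad h(x;x,y)=v^\sigma(y)\Psi(x,y),
\]
where $\Phi$ has grades $(s,m+1)$ and $\Psi$ has grades $(m+1,s)$. Since $\cL[z,z]=v^\sigma P$, we have $\Phi(x,x)=\Psi(x,x)=P(x)$. Interpolation in $\lambda$ gives
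\begin{equation}\label{eq:interp}
(y-x)h=(\lambda-x)\gamma(x)\beta(x)\Phi-(\lambda-y)\gamma(y)\beta(y)\Psi .
\end{equation}
Choose $N(x,y)$ of grades $(q+1,p)$ with $N(x,x)=P(x)$. Then
\[
(y-x)h=\gamma(x)\big[(\lambda-x)\beta(x)\Phi-(\lambda-y)\beta(y)N\big]+(\lambda-y)\beta(y)\big[\gamma(x)N-\gamma(y)\Psi\big].
\]
The two brackets have grades $(q+1,m+1)$ and $(m+1,p)$, and both vanish for $x=y$. Hence
\begin{equation}\label{eq:r}
h=\gamma(x)h_1+(\lambda-y)\beta(y)r,\qquad (y-x)r=\gamma(x)N-\gamma(y)\Psi,
\end{equation}
where $h_1$ has grades $(q,m)$ and $r$ has grades $(m,p-1)$.

Multiplying $H$ on the left by $\bar\xi^T\otimes I$, with $\xi\in\ker T_\alpha$, amounts to applying to $h$ a functional in the variable $x$ that vanishes on $\gamma\cP_q$. Multiplying on the right by $\eta\otimes I$, with $\eta\in\ker T_\beta$, amounts to applying a functional in $y$ that vanishes on $\beta\cP_p$. So \eqref{eq:r} gives $\cL[\ker T_\alpha,\ker T_\beta]=0$. Both $\alpha$ and $\beta$ divide $v$, so $U_\alpha,U_\beta\subseteq U_v$, and $\cL[W,U_v]=\cL[U_v,W]=0$. Thus $\cL[U_\alpha,U_\beta]=0$. By \eqref{eq:zf} and \eqref{eq:triple}, it follows that $\cL[U_\alpha,z_\beta]=0$, that $\cL[z_\alpha,U_\beta]=0$, and that
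\[
v^\sigma P=\cL[z,z]=\gamma\beta\,\cL[z_\alpha,z_\beta].
\]
Therefore we have a frame.

We now compute $B_1$. By \eqref{eq:K} and \eqref{eq:zf}, the rows in $U_\alpha$ of $\cL(\lambda)$, multiplied by $z(y)\otimes I$, equal
\[
(\lambda-y)\beta(y)\,B_1(\Lambda_{p-1}(y)\otimes I).
\]
By \eqref{eq:fam}, the rows in $W$ contribute to $B_1(\Lambda_{p-1}(y)\otimes I)$ a nonzero scalar multiple of $\gamma(y)B(\Lambda_{s-1}(y)\otimes I)$. By \eqref{eq:r}, the rows in $\ker T_\alpha$ contribute the values at $r$ of the functionals in $x$ that vanish on $\gamma\cP_q$. Use a basis of $\cP_{p-1}$ that begins with a basis of $\gamma\cP_{s-1}$. Then $B_1$ becomes block triangular. One diagonal block is a nonzero multiple of $B$. The other is the block coefficient matrix $R$ of $r$ modulo $\gamma(x)$ and $\gamma(y)$.

We claim that $R$ is nonsingular if and only if $P$ is nonsingular at all roots of $\gamma$. We may assume that $\gamma(\infty)\ne0$. Indeed, extend the field, pick $\tau$ with $\gamma(\tau)\neq0$, and apply $f(x)\mapsto x^{\gr f}f(\tau+1/x)$ in both variables. This linear automorphism of each $\cP_j$ respects products and changes only the sign of $y-x$. So it preserves the second equation in \eqref{eq:r}, up to the sign of $r$, and both sides of the claim.

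Now $N-P(y)$ and $\Psi-P(y)$ are divisible by $y-x$. Hence \eqref{eq:r} gives
\[
r\equiv-\frac{\gamma(x)-\gamma(y)}{x-y}\,P(y)\qquad\text{modulo }\gamma(x)\text{ and }\gamma(y).
\]
The coefficient matrix $\Delta$ of the divided difference is a triangular Hankel matrix with nonzero antidiagonal. So
\[
R=-(\Delta\otimes I)\sum_i\Gamma^i\otimes A_i,
\]
where $\Gamma$ represents multiplication by $y$ on $\F[y]/(\gamma)$. Triangularizing $\Gamma$ proves the claim.

Thus $B_1$ is nonsingular if and only if $B$ is nonsingular and $P$ is nonsingular at the roots of $\gamma$. Equation \eqref{eq:interp} keeps its form when $(x,\gamma,\Phi)$ and $(y,\beta,\Psi)$ are exchanged. The columns in $W$ satisfy
\[
(\Lambda_m^\sigma(x)^T\otimes I)(BG_v)^\star=\pm(\lambda-x)v^\sigma(x)(\Lambda_{s-1}^\sigma(x)^T\otimes I)B^\star .
\]
So the same argument, applied to columns, shows that $B_2$ is nonsingular if and only if $B^\star$ is nonsingular and $P$ is nonsingular at the roots of $\beta$. The roots of $\gamma\beta$ are those of $v$, which proves the equivalence. The last two statements follow from Lemma \ref{lem:frame} and \eqref{eq:det}.
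\end{proof}

\subsection{Removing square factors}

An admissible polynomial is \emph{reduced} if it has no divisor $gg^\sigma$ with $\gr g>0$. In case (B), this means squarefree. Every admissible $v$ can be written as $gg^\sigma u$ with $u$ reduced and admissible, by taking $g$ of maximal grade.

\begin{theorem}\label{thm:reduce}
Let $v=gg^\sigma u$ be admissible. Every $\cL\in\fam v$ is scalar congruent to a pencil $\cL'\in\fam u$ that is nondegenerate if and only if $\cL$ is. If $g$ is a monomial, the congruence can be chosen permutational.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:factor} with $\alpha=gu$ and $\beta=g$. This gives the frame $(U_{gu},U_g,z_g,z_{gu})$, and $U_g\subseteq U_{gu}$. Cancelling $g$ in $gz_g\equiv z\equiv guz_{gu}$ gives $z_g\equiv uz_{gu}\pmod{U_{gu}}$. By \eqref{eq:frame} and \eqref{eq:sym},
\[
\cL[U_g,U_{gu}]=0,\qquad \cL[U_{gu},z_g]=0,\qquad \cL[z_g,z_g]=u^\sigma\cL[z_{gu},z_g]=u^\sigma P .
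\]
So $(U_g,U_{gu},z_g)$ is a $u$-triple, and Lemma \ref{lem:triple} gives $\cL'$. The frame of $\cL'$ for the factorization $u=u\cdot1$ corresponds to the same subspaces $U_{gu},U_g$. By Theorem \ref{thm:factor}, the two nondegeneracy conditions are equivalent. If $g$ is a monomial, then $U_g$ is a coordinate subspace and the coefficients of $z_g$ are coordinate vectors.
\end{proof}

In particular, every nonzero pencil of $\mathbb{DL}(P)$ is scalar congruent to a pencil in the family of the squarefree part of its ansatz polynomial.

\section{The structured extended block Kronecker linearizations}\label{sec:main}

Our main results say that no other block-structures occur. They are proved in the Appendix.

\begin{theorem}\label{thm:perm}
Let $P$ be as in \eqref{eq:P}, with $A_0\neq0$, and let $\cL$ be a block-symmetric $k\times k$ block pencil. The following statements are equivalent.
\begin{itemize}
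\item[\rm(a)] $\cL$ is permutationally equivalent to an extended block Kronecker linearization of $P$.
\item[\rm(b)] $\cL$ is permutationally congruent to a nondegenerate pencil in $\langle\mathcal O_1^P\rangle\cup\langle\mathcal O_2^P\rangle$ if $k$ is odd, or in $\langle\mathcal E_1^P\rangle\cup\langle\mathcal E_2^P\rangle$ if $k$ is even.
\end{itemize}
\end{theorem}

The proof constructs the permutation in (b) from the two permutations in (a).

\begin{theorem}\label{thm:signed}
Fix a structure. Let $P$ be as in \eqref{eq:P}, with $P^\star=\pm P$ and $A_0\ne0$, and let $\cL$ be structured. Then $\cL$ is signed permutationally equivalent to an extended block Kronecker linearization of $P$ if and only if it is signed permutationally congruent to a nondegenerate pencil in $\fam u$ for an admissible $u\in\{\pm1,\pm\lambda,\pm\mu,\pm\lambda\mu\}$. For the (anti-)palindromic structures one can take $u=\pm1$; in particular, no such $\cL$ exists for even $k$.
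\end{theorem}

\begin{theorem}\label{thm:general}
Fix a structure. Let $P$ be as in \eqref{eq:P}, with $P^\star=\pm P$, and assume that the entries of $P$ have no nonconstant common factor. A structured pencil is scalar equivalent to an extended block Kronecker linearization of $P$ if and only if it is scalar congruent to a nondegenerate pencil in $\fam u$ for some reduced admissible $u$.
\end{theorem}

The assumption on the entries says that $P(t)$ is never the zero matrix, and it forces $n\geq2$.

\begin{theorem}\label{thm:unique}
Fix a structure, and assume that $P(t)$ is singular for at least $2k-1$ values $t\in\Fb$. Let $u,u'$ be reduced and admissible. If a nondegenerate pencil in $\fam u$ is scalar congruent to a nondegenerate pencil in $\fam{u'}$, then $u'$ has the same grade as $u$ and is a scalar multiple of it.
\end{theorem}

The assumption holds for every singular $P$, and for every regular $P$ with at least $2k-1$ distinct finite eigenvalues.

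\begin{remark}
These theorems also give obstructions. Suppose that $k$ is even and that $A_0,A_k$ are nonzero and singular. Then no block-symmetric pencil is a permuted extended block Kronecker linearization of $P$. If $P$ is singular, nondegeneracy forces $\gr u=0$. So in Theorem \ref{thm:general} the degree must then be odd.
\end{remark}

The next example shows that the four families do not suffice in Theorem \ref{thm:general}.

\begin{example}
Consider case (B). Let $k=2s+2$, let $\theta\in\F$, and write $P=(\lambda-\theta)\widehat P+P(\theta)$ with $\widehat P=\sum_i\widehat A_i\lambda^i$. Put $M=\diag(\lambda\widehat A_{k-1}+\widehat A_{k-2},\dots,\lambda\widehat A_1+\widehat A_0)$ and
\[
\cL=\begin{bmatrix}M&e_{s+1}\otimes P(\theta)&K_s^T\\ e_{s+1}^T\otimes P(\theta)&(\theta-\lambda)P(\theta)&0\\ K_s&0&0\end{bmatrix},\qquad
z=\begin{bmatrix}(\lambda-\theta)\Lambda_s\\1\\0\end{bmatrix}.
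\]
Let $W$ and $U$ be spanned by the last $s$ and the last $s+1$ coordinate vectors. Then $(W,U,z)$ is a $(\lambda-\theta)$-triple, with $B=I_{sn}$. So $\cL$ is a strong linearization whenever $P(\theta)$ is nonsingular. Suppose in addition that $\theta\ne0$ and that $P$ has at least $2k-1$ distinct finite eigenvalues. By Theorems \ref{thm:factor} and \ref{thm:unique}, $\cL$ is not scalar congruent to any pencil in the four families.
\end{example}

The last two examples show that the hypotheses cannot simply be omitted. Both concern case (B).

\begin{example}\label{ex:zero}
Let $X,Y,A_2,A_3$ be linearly independent matrices with $X,Y$ nonsingular. Let $P=\lambda^3A_3+\lambda^2A_2+\lambda(X+Y)$, so that $A_0=0$, and let
\[
\cL=\begin{bmatrix}\lambda A_3+A_2&X&Y\\X&-\lambda X&0\\Y&0&-\lambda Y\end{bmatrix}.
\]
Exchanging the last two block-rows gives an extended block Kronecker linearization of $P$. However, $\cL$ is not scalar congruent to a pencil in any $\fam v$. The case $s=1$ would require $\cL[\xi,\xi]=0$ for some nonzero $\xi\in\F^3$, which linear independence rules out. In the case $s=0$, formula \eqref{eq:bez} would make $X$ a linear combination of the coefficients of $P$.
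\end{example}

\begin{example}
Let $P=(\lambda^2+1)(\lambda+1)I$. Let $\cL$ be the $3\times3$ block pencil whose only nonzero blocks are $(\lambda+1)I$ in the positions $(1,2)$ and $(2,1)$. Exchanging the first two block-rows gives an extended block Kronecker pencil for $P$ with $B_1=B_2=0$. All diagonal blocks of $\cL$ vanish, while every pencil in $\langle\mathcal O_1^P\rangle\cup\langle\mathcal O_2^P\rangle$ has a nonzero $(1,1)$ block. So $\cL$ is not permutationally congruent to any of them.
\end{example}

\section{Generalized Fiedler pencils with repetition}\label{sec:gfpr}

We recall the definitions from \cite{BDF,BDFR} and \cite[Section 5]{BMPSV}, in case (B). The elementary matrices are $M_0(X)=\diag(I_{(k-1)n},X)$, $M_{-k}(X)=\diag(X,I_{(k-1)n})$ and, for $1\le i\le k-1$, the matrices $M_i(X)$ and $M_{-i}(X)$. The last two are obtained from $I_{kn}$ by placing $\left[\begin{smallmatrix}X&I\\I&0\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}0&I\\I&X\end{smallmatrix}\right]$, respectively, in block-rows and block-columns $k-i$ and $k-i+1$. For a tuple $\mathbf t$ of indices and a list $\mathcal Z$ of matrices assigned to them, $M_{\mathbf t}(\mathcal Z)$ is the corresponding product. The product $M^P_{\mathbf t}$ uses $M_i(-A_i)$ for $i\geq0$ and $M_{-i}(A_i)$ for $i\geq1$.

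A \emph{block-symmetric GFPR} with parameter $h\in\{0,\dots,k-1\}$ is a pencil
\begin{equation}\label{eq:gfpr}
\cL=M_{\mathbf t_w,\mathbf t_v}(\mathcal Z_w,\mathcal Z_v)\,(\lambda M^P_{\mathbf v_h}-M^P_{\mathbf w_h})\,M^P_{-k+\mathbf c_{k-h-1},\mathbf c_h}\,M_{\rev\mathbf t_w,\rev\mathbf t_v}(\rev\mathcal Z_w,\rev\mathcal Z_v).
\end{equation}
Here $\mathbf w_h$ and $\mathbf v_h$ are certain permutations of $(0,\dots,h)$ and $(-k,\dots,-h-1)$. The tuple $\mathbf c_j=(j-1,j-3,\dots)$ has nonnegative indices, and it contains $0$ exactly when $j$ is odd. The tuples $\mathbf t_w$ and $\mathbf t_v$ have indices in $\{0,\dots,h-1\}$ and $\{-k,\dots,-h-2\}$, and are subject to the successor infix conditions of \cite[Section 5]{BMPSV}. These conditions enter only through the block-symmetry of \eqref{eq:gfpr} \cite{BDF} and the following known result.

\begin{theorem}[{\cite[Section 7 and Theorem 8.1]{BDPSZ}}]\label{thm:known}
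Every GFPR associated with $P$, and in particular \eqref{eq:gfpr}, is permutationally equivalent to an extended block Kronecker pencil for $P$. Its wings are nonsingular if the elementary matrices outside the middle factor are nonsingular. The middle factor $\lambda M^P_{\mathbf v_h}-M^P_{\mathbf w_h}$ is permutationally equivalent to a block Kronecker pencil for $P$.
\end{theorem}

So, when $A_0\ne0$, Theorem \ref{thm:perm} applies to every GFPR with nonsingular outer factors that is block-symmetric, whether or not it is written as in \eqref{eq:gfpr}. If also $P^\star=\pm P$, Theorem \ref{thm:signed} applies to every structured pencil obtained from a GFPR with nonsingular outer factors by block-permutations and sign changes.

In the next theorem, the congruence and the implications from (c) to (a) and (b) constitute \cite[Theorem 6.2]{BMPSV}. We include them to show that they follow from Theorem \ref{thm:perm}, with no restriction on $A_0$.

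\begin{theorem}\label{thm:gfpr}
Let $P$ be as in \eqref{eq:P} and $\cL$ as in \eqref{eq:gfpr}. Let $i,j\in\{0,1\}$ be the residues of $h$ and $k-h-1$ modulo $2$. Let $\delta$ be the product of the determinants of the matrices that $\mathcal Z_w$ and $\mathcal Z_v$ assign to the indices $0$ and $-k$. Then $\cL$ is permutationally congruent to a pencil $\cL'\in\fam{\lambda^i\mu^j}$ with
\[
\det B\,\det B^\cB=\pm\delta^2 .
\]
Moreover, whether $P$ is regular or singular, the following statements are equivalent.
\begin{itemize}
\item[\rm(a)] $\cL$ is a strong linearization of $P$.
\item[\rm(b)] $\cL'$ is nondegenerate.
\item[\rm(c)] $\delta\neq0$, $A_0$ is nonsingular if $h$ is odd, and $A_k$ is nonsingular if $k-h$ is even.
\end{itemize}
\end{theorem}

\begin{proof}
First treat the entries of the coefficients $A_\ell$ and of the assigned matrices as independent indeterminates, and work over their field of rational functions. By Theorems \ref{thm:known} and \ref{thm:perm}, a permutational congruence takes $\cL$ to some $\cL'\in\fam{\lambda^{i'}\mu^{j'}}$ with $i',j'\in\{0,1\}$. Membership in this family is the system \eqref{eq:triple} for the standard triple. This system is linear in the entries of $\cL'$ and $P$, with coefficients in $\F$. So membership persists under every specialization of the indeterminates.

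The entries of $B$ are, up to sign, entries of $\cL'(0)$, and hence are polynomials in the indeterminates. Computing $\det\cL$ from \eqref{eq:gfpr} and from \eqref{eq:det4} gives the polynomial identity
\[
\det B\,\det B^\cB(\det A_0)^{i'}(\det A_k)^{j'}=\pm\delta^2(\det A_0)^i(\det A_k)^j .
\]
Substitute $A_\ell=a_\ell I$, with indeterminates $a_\ell$, and take all assigned matrices equal to $I$. Then $\det B=\det B^\cB$ is the $n$th power of a polynomial in the $a_\ell$. Comparing the exponents of $a_0$ and $a_k$ modulo $2n$ gives $i'=i$ and $j'=j$. Hence $\det B\det B^\cB=\pm\delta^2$ identically. This shows that (b) and (c) are equivalent. By Theorem \ref{thm:factor}, (b) implies (a).

Assume (a), and write $\cL=\lambda\cL_1-\cL_0$. Then $\cL_1$ has the same nullity as $A_k$, and $\cL_0$ has the same nullity as $A_0$. The factors of $\cL_1$ with negative index act on the first $k-h$ block-rows, and the other factors act on the last $h$. So $\cL_1=\cL_1'\oplus\cL_1''$. The product $\cL_1'$ contains the factor with $A_k$, so its nullity is at least that of $A_k$. Therefore $\cL_1''$ is nonsingular. It follows that the matrices assigned to the index $0$ are nonsingular, and so is $A_0$ if $h$ is odd.

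Likewise, $\cL_0=\cL_0'\oplus\cL_0''$, where the factors with negative index act on the first $k-h-1$ block-rows and the others on the last $h+1$. The product $\cL_0''$ contains the factor with $-A_0$, so $\cL_0'$ is nonsingular. Hence the matrices assigned to $-k$ are nonsingular, and so is $A_k$ if $k-h-1$ is odd. This is (c).
\end{proof}

\section{Conclusions and future work}

When $A_0\ne0$, the four block-structures of \cite{BMPSV} are forced by block-symmetry together with a permuted extended block Kronecker form with nonsingular wings. They correspond to the four squarefree monomials $1,\lambda,\mu,\lambda\mu$. When the entries of $P$ have no common factor and arbitrary scalar transformations are allowed, general squarefree polynomials take the place of these monomials. We have not classified the additional structures that appear when $P$ has a scalar factor, as in Example \ref{ex:zero}. It would also be useful to know how the choice of $u$ and $B$ affects eigenvalue conditioning and backward errors.

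\appendix
\section{Proof of the main theorems}

\subsection{An auxiliary lemma}

The following fact is a standard consequence of the Kronecker canonical form. We give a direct proof.

\begin{lemma}\label{lem:shift}
Let $J\subseteq\cP_p$ be a subspace of dimension $s+1$. If $\{f\in\cP_{p-1}:f,\lambda f\in J\}$ has dimension at least $s$, then $J=\alpha\cP_s$ for some nonzero $\alpha\in\cP_{p-s}$.
\end{lemma}

\begin{proof}
Put $J_i=\{f\in\cP_{p-i}:f,\lambda f,\dots,\lambda^if\in J\}$. For $i\geq1$, both $J_i$ and $\lambda J_i$ lie in $J_{i-1}$, and their intersection is $\lambda J_{i+1}$. Hence
\[
\dim J_i-\dim J_{i+1}\leq\dim J_{i-1}-\dim J_i\leq\dots\leq\dim J_0-\dim J_1\leq1 .
\]
So $J_s$ contains some $\alpha\neq0$, and $\alpha,\lambda\alpha,\dots,\lambda^s\alpha$ is a basis of $J$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:perm}, \ref{thm:signed} and \ref{thm:general}}

The ``if'' parts follow from Lemma \ref{lem:frame} and Theorem \ref{thm:factor}, applied with $\alpha=u$ and $\beta=1$. If $u$ is a monomial up to sign, the resulting frame is monomial, and it has no signs when $u$ has none.

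For the converse, let $\cL$ be structured, with a nonsingular frame $(U_1,U_2,a,b)$. In Theorems \ref{thm:perm} and \ref{thm:signed} the frame is monomial; we call this the \emph{monomial case}. By \eqref{eq:sym}, we have $\cL[U_2,U_1]=0$ and $\cL[U_2,b]=0$ in addition to \eqref{eq:frame}. Put
\[
W=U_1\cap U_2,\qquad U=U_1+U_2,\qquad s=\dim W,\qquad m=k-1-s .
\]
Then $\dim\F^k/U=s+1$ and $\cL[W,U]=0$. We shall construct a triple $(W,U,z)$.

\medskip\noindent\emph{Step 1: $a$ and $b$ are proportional modulo $U$.}
Let $J\subseteq\cP_p$ consist of the polynomials $\varphi(a)$, where $\varphi$ is a functional vanishing on $U$. It has dimension $s+1$. Since $W\subseteq U_1$ and the frame is nonsingular, the rows in $W$ of $\cL(\lambda)$, multiplied by $a(y)\otimes I$, equal
\[
(\lambda-y)\,B_W(\Lambda_{p-1}(y)\otimes I),
\]
where the constant matrix $B_W$ has full row rank $sn$. These rows vanish on $U\otimes\F^n$. Comparing coefficients of $\lambda$, we see that each entry $f(y)$ of $B_W(\Lambda_{p-1}(y)\otimes I)$ satisfies $f,yf\in J$. These entries span a space of dimension at least $s$, since otherwise $B_W$ would have rank less than $sn$.

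By Lemma \ref{lem:shift}, $J=\alpha\cP_s$. Let the coefficients of $c$ represent the basis of $\F^k/U$ dual to the functionals corresponding to $\lambda^s\alpha,\dots,\alpha$. Then $c$ has grade $s$, is basic modulo $U$, and satisfies
\[
a\equiv\alpha c\pmod U .
\]
It follows that $\cL[W,c]=0$. So, in the basis of $\F^k/U$ given by $c$, the rows in $W$ are $B'K_s$ for a square matrix $B'$. This matrix is nonsingular because those rows have full rank. Since $W\subseteq U_2$, we also have $\cL[W,b]=0$. Therefore
\[
b\equiv\beta c\pmod U
\]
for some $\beta\in\cP_{q-s}$. As $b$ is basic modulo $U_1$, we have $\beta\ne0$.

Changing $a$ modulo $U_2$ and $b$ modulo $U_1$ preserves \eqref{eq:frame}. So we may assume that
\begin{equation}\label{eq:ab}
a=\alpha c+a',\qquad b=\beta c+b',
\end{equation}
where the coefficients of $a'$ lie in $U_1$ and those of $b'$ lie in $U_2$.

In the monomial case $J$ is spanned by monomials, so we may take $\alpha$ to be a monic monomial. We choose $c$ supported on the coordinates outside $U$. Its entries there are signed monomials, and so $\beta$ is a signed monomial. Then \eqref{eq:ab} holds without changing $a$ or $b$, and $c,a',b'$ have disjoint supports.

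\medskip\noindent\emph{Step 2: $\alpha$ and $\beta$ are coprime.}
Since $\cL[b',a']=0$, equation \eqref{eq:ab} gives
\[
P=\cL[b,a]=\beta^\sigma\cL[c,a]+\alpha\,\cL[b',c].
\]
So $P(t)=0$ at every common root $t$ of $\alpha$ and $\beta^\sigma$. In Theorem \ref{thm:general} this is excluded by hypothesis, together with $P(\infty)=A_k\ne0$. In the monomial case the only possible roots are $0$ and $\infty$, where $P$ takes the nonzero values $A_0$ and $A_k$. Thus $\alpha$ and $\beta^\sigma$ are coprime. This completes the step in case (B).

In case (T), we show that $\alpha$ and $\alpha^\sigma$ have the same roots. Write $U_1=W\oplus U_1'$, so that $U=U_1'\oplus U_2$. Let $D(\lambda)=(\bar Y^T\otimes I)\cL(Y\otimes I)$, where the columns of $Y$ are a basis of $U_1'$. The rows in $W$ vanish on $U_1'\otimes\F^n$. Hence $D(t)$ is singular if and only if $U_1'\otimes\Fb^{\,n}$ meets the space \eqref{eq:ker} nontrivially. This happens if and only if $a(t)\in U$, that is, if and only if $\alpha(t)=0$. So $\det D$ and $\alpha$ have the same set of roots. Since $D^\star=D$, we have $(\det D)^\sigma=\pm\det D$, and therefore $\alpha^\sigma$ has this set of roots too. As $\alpha^\sigma$ is coprime to $\beta$, so is $\alpha$.

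\medskip\noindent\emph{Step 3: construction of the triple.}
Define the vector polynomial
\[
z:=\alpha\beta c+\beta a'+\alpha b',
\]
which has grade $p+q-s=m$. It satisfies
\begin{equation}\label{eq:z}
z\equiv\beta a\pmod{U_2},\qquad z\equiv\alpha b\pmod{U_1},\qquad z\equiv\alpha\beta c\pmod U .
\end{equation}
The first two congruences give $\cL[U_1,z]=0$ and $\cL[U_2,z]=0$, so $\cL[U,z]=0$. They also give
\[
\cL[z,z]=\cL[\alpha b,\beta a]=\alpha^\sigma\beta P .
\]
Applying \eqref{eq:sym} and $P^\star=\pm P$, we obtain $\alpha\beta^\sigma=\pm\alpha^\sigma\beta$. Hence $v:=\alpha\beta^\sigma$, of grade $k-1-2s$, is admissible, and $\cL[z,z]=v^\sigma P$. By coprimality $\beta$ divides $\beta^\sigma$, so $\alpha\beta$ is a scalar multiple of $v$.

It remains to show that $z$ is basic modulo $W$. Since $\dim\F^k/W=m+1$, it suffices to show that a functional $\varphi$ vanishing on $W$ and satisfying $\varphi(z)=0$ is zero. As $W=U_1\cap U_2$, we can write $\varphi=\varphi_1+\varphi_2$ with $\varphi_i$ vanishing on $U_i$. By \eqref{eq:z},
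\[
\alpha\,\varphi_1(b)+\beta\,\varphi_2(a)=0 .
\]
By Step 2, $\varphi_2(a)=\alpha f$ and $\varphi_1(b)=-\beta f$ for some $f\in\cP_s$. Let $\psi$ be the functional that vanishes on $U$ and has $\psi(c)=f$. Then $\varphi_2-\psi$ vanishes on $U_2$ and on $a$, so it is zero. Likewise, $\varphi_1+\psi$ vanishes on $U_1$ and on $b$, so it is zero. Thus $\varphi=0$.

Therefore $(W,U,z)$ is a $v$-triple, and Lemma \ref{lem:triple} makes $\cL$ scalar congruent to a pencil in $\fam v$. By \eqref{eq:z} and the observation following \eqref{eq:zf}, we have $U_\alpha=U_1$ and $U_\beta=U_2$. The nonsingularity of a frame depends only on its two subspaces. So this pencil is nondegenerate, by Theorem \ref{thm:factor}.

\medskip\noindent\emph{Step 4: conclusion.}
Write $v=gg^\sigma u$ with $u$ reduced, and apply Theorem \ref{thm:reduce}. This proves Theorem \ref{thm:general}.

In the monomial case, $W$ is a coordinate subspace. The entries of $z$ are zero on the coordinates of $W$ and are signed monomials on the others. These monomials are distinct, because $z$ is basic. So the congruence in Step 3 is signed permutational, and $v=\pm\lambda^i\mu^j$. If $\sigma$ is not the reversal, take $g=\lambda^{\lfloor i/2\rfloor}\mu^{\lfloor j/2\rfloor}$, which gives $u\in\{\pm1,\pm\lambda,\pm\mu,\pm\lambda\mu\}$. If $\sigma$ is the reversal, admissibility forces $i=j$. Then $g=\lambda^i$ gives $u=\pm1$, and $k$ is odd. In both cases Theorem \ref{thm:reduce} provides a permutational congruence. This proves Theorem \ref{thm:signed}.

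In Theorem \ref{thm:perm}, the nonzero entries of $a$ and $b$ are monic monomials and $\sigma$ is the identity. So no signs appear in $c$, $\beta$, $z$ or $u$. Example \ref{ex:four} identifies the four resulting families. \qed

\subsection{Proof of Theorem \ref{thm:unique}}

The hypothesis gives one pencil $\cL$ with a $u$-triple $(W,U,z)$ and a $u'$-triple $(W',U',z')$. By Theorem \ref{thm:factor}, $(U,W,z,z_u)$ is a nonsingular frame, and similarly for the second triple.

Let $P(t)$ be singular. By \eqref{eq:det}, $\cL(t)$ has a null vector $X\ne0$. By \eqref{eq:ker}, $X\equiv z(t)\otimes\zeta$ modulo $W\otimes\Fb^{\,n}$ for some $\zeta\in\Fb^{\,n}$. Here $\zeta\neq0$, because the columns in $W$ of $\cL(t)$ have full rank by \eqref{eq:ebk}. Likewise, $X\equiv z'(t)\otimes\zeta'$ modulo $W'\otimes\Fb^{\,n}$ with $\zeta'\ne0$. Hence the images of $z(t)$ and $z'(t)$ modulo $W+W'$ are linearly dependent. The $2\times2$ minors formed from the images of $z$ and $z'$ have degree at most $2k-2$ and at least $2k-1$ roots. So they vanish identically.

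Since $\dim W+\dim W'\leq k-1$, there is a functional $\varphi\ne0$ vanishing on $W+W'$. The polynomials $f=\varphi(z')$ and $f'=\varphi(z)$ are nonzero, and $fz\equiv f'z'\pmod{W+W'}$. Thus some vector polynomial $\eta$ satisfies $\eta\equiv fz\pmod W$ and $\eta\equiv f'z'\pmod{W'}$. Computing $\cL[\eta,\eta]$ in two ways by \eqref{eq:triple}, cancelling $P$, and applying $\sigma$, we get
\[
ff^\sigma u=f'(f')^\sigma u'.
\]
Let $\pi$ be an irreducible binary form. Suppose first that $\pi^\sigma$ is a scalar multiple of $\pi$. The multiplicities of $\pi$ in $u$ and $u'$ are then at most $1$ and have the same parity, so they are equal. Otherwise, $\pi$ divides neither $u$ nor $u'$, since an admissible polynomial divisible by $\pi$ is divisible by $\pi\pi^\sigma$. So $u$ and $u'$ have the same irreducible factors with the same multiplicities. \qed

\end{document}
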